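# Understory — When Mixture Components Inherit the Dimension of the Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree-based samplers such as Canopy index the components of a fitted mixture, and their analysis assumes that these components are as low-dimensional as the data. Components are averages, however, and averages of a low-dimensional set can be high-dimensional. We ask whether fitting the model prevents this. For Gaussian mixtures with a common spherical covariance, we prove that the means of every maximum likelihood fit have doubling dimension $O(1+\dim\mathcal X)$, where $\dim \mathcal X$ is that of the data. The bound is uniform in the ambient dimension, the number $m$ of components and the noise level. It holds at every EM fixed point that cannot be improved by moving one component to a data point. For exponential families with condition number $\kappa$ on the convex hull of the data, it grows by a factor $O(\kappa\log 2\kappa)$, which is optimal up to logarithms. EM alone is not enough: data with expansion constant at most 9 can have strict local maxima of dimension $\log_2 m$. We also give a procedure that brings any fit within our bound in $O(\kappa m/\varepsilon)$ EM-like rounds, increasing its loss by at most a factor $1+\varepsilon$.

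## 1. Introduction

Cover trees make search fast on sets of low intrinsic dimension (Beygelzimer et al., 2006). Canopy (Zaheer et al., 2017) carries this over to sampling in mixture models. It builds one tree $\mathbb T_D$ on the observations and a second tree $\mathbb T_C$ on the cluster parameters, and its analysis gives both the same expansion constant $c$.

For the observations, this is a hypothesis about the world. The parameters are produced by an optimizer, so for them it is a claim that can be proved or refuted. *Does a fitted mixture inherit the intrinsic dimension of its data?*

There is reason to doubt it. Fitted means lie in the convex hull of the data, and even a curve can have a hull of arbitrarily large dimension. The only general bounds we know on the doubling dimension of $m$ means in $\mathbb R^d$ are $\log_2 m$ and $O(d)$. Moving the means onto data points would lower their dimension, but would change the fit.

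We show that the answer depends on how the fit was optimized. Being a strict local maximum of the likelihood gives no improvement on $\log_2m$. One further requirement changes this: that no *swap*, which relocates a single component to a data point, improves the fit. For well-conditioned exponential families, the means then have doubling dimension within a constant factor of the data's. Above the noise scale they even obey the data's packing bound with the same exponent.

The proof has two steps. If many components crowd together, deleting one is cheap, so opening a new one cannot be very profitable anywhere. This forces most of the crowded clusters to be concentrated, which settles the coarse scales. Below the noise scale, the means may be much closer to each other than to any observation, and concentration is not enough. There we use the fact that nearby components have nearly indistinguishable clusters, and count them with Fano's inequality.

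Sec. 3 defines swaps and the procedure, which we call *Understory*. Sec. 4 proves the main theorem. Sec. 5 shows what fails without its hypotheses, and why the conclusion concerns doubling dimension rather than the expansion constant itself.

## 2. Background

We fix the model, the notions of dimension, and the properties of cover trees that we need.

### 2.1. Latent Variable Models

We identify an observation with its sufficient statistic. Let $\mathcal X\subset\mathbb R^d$ be the set of $n$ distinct values and $\mu$ their empirical distribution. Components have densities $p(x|\theta)=e^{\langle x,\theta\rangle-g(\theta)}$ in a regular exponential family. The *center* of a component is its mean $\eta=\nabla g(\theta)$.

Throughout, the family is **$\kappa$-conditioned**: every point of $\operatorname{conv}\mathcal X$ is the mean of a member whose covariance has eigenvalues in $[\sigma^2/\kappa,\sigma^2]$. Gaussians with covariance $\sigma^2I$ have $\kappa=1$. We keep all centers in $\operatorname{conv}\mathcal X$, where an M-step puts them in any case.

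Let $g^*$ be the convex conjugate of $g$, and put $\tau=2\sigma^2$ and $\psi=\tau g^*$. Then $2I\preceq\nabla^2\psi\preceq2\kappa I$ on $\operatorname{conv}\mathcal X$. The Bregman divergence $D(x,y)=\psi(x)-\psi(y)-\langle\nabla\psi(y),x-y\rangle$ therefore satisfies

$$\|x-y\|^2\le D(x,y)\le\kappa\|x-y\|^2. \tag{1}$$

Since $p(x|\theta)=e^{g^*(x)}e^{-D(x,\eta)/\tau}$, maximizing the likelihood of a mixture $G=(\pi_j,\eta_j)_j$ means minimizing the loss

$$L(G)=-\tau\sum_x\mu(x)\log\sum_j\pi_je^{-D(x,\eta_j)/\tau}\ \ge 0 .$$

We also allow $\tau=0$, for any $\psi$ with the same Hessian bounds. Then $L(G)=\sum_x\mu(x)\min_jD(x,\eta_j)$, and "posterior" means a nearest-center assignment. The choice $\psi(x)=\|x\|^2$ gives $k$-means.

A *clustering* is a random label $Z$ defined jointly with $X\sim\mu$. We write $\pi_j=\Pr(Z=j)$, discard labels with $\pi_j=0$, and let $q_j$ be the law of $X$ given $Z=j$. With centers $\xi_j$, its free energy is

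$$F(Z,\xi)=\mathbb E\,D(X,\xi_Z)+\tau I(X;Z).$$

We use three standard facts (Neal & Hinton, 1998; Banerjee et al., 2005).

- **(F1)** The mixture with weights $\Pr(Z=j)$ and centers $\xi_j$ has loss at most $F(Z,\xi)$.
- **(F2)** If $Z$ is drawn from the posterior of a mixture $G$ with centers $\xi$, then $F(Z,\xi)\le L(G)$.
- **(F3)** If $q$ has mean $\eta$, then $\mathbb E_qD(X,y)=\mathbb E_qD(X,\eta)+D(\eta,y)$.

A mixture is an *EM fixed point* if its posterior clustering reproduces its weights and each $q_j$ has mean $\eta_j$. A fixed point is **swap-optimal** if its loss cannot be lowered by replacing one center with a point of $\mathcal X$ and choosing all weights anew. After unused components are discarded, every global minimizer among mixtures of at most $m$ components is a swap-optimal fixed point.

### 2.2. Intrinsic Dimension

Balls $B(x,r)$ are closed. The doubling dimension $\dim Y$ is the least $a$ such that every ball of $Y$ is covered by $2^a$ balls of $Y$ of half the radius. Let $N(Y;R,r)$ be the largest number of points of $Y$ that are pairwise at least $r$ apart and lie in one ball of radius $R$, centered anywhere in $\mathbb R^d$. Maximal separated sets and repeated halving give

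$$\dim Y\le\log_2\sup_rN(Y;2r,r),\qquad N(Y;R,r)\le(8R/r)^{\dim Y}\quad(R\ge r). \tag{2}$$

We describe the data by constants $K,s\ge1$ such that

$$N(\mathcal X;R,r)\le K(R/r)^s\qquad\text{for all }R\ge r>0. \tag{3}$$

One may always take $s=\max(1,\dim\mathcal X)$ and $K=8^s$.

The data have expansion constant $c$ if $\mu(B(x,2r))\le c\,\mu(B(x,r))$ for all $x\in\mathcal X$ and $r>0$. This implies $\dim\mathcal X\le4\log_2c$ (Gupta et al., 2003).

### 2.3. Cover Trees

A cover tree has nested levels $S_\nu\subseteq S_{\nu-1}$. Points of $S_\nu$ are at least $2^\nu$ apart. Each point of $S_{\nu-1}$ has a parent in $S_\nu$ within distance $2^\nu$, and is its own parent if it lies in $S_\nu$.

Fix a cover tree $\mathbb T_D$ on $\mathcal X$. The observations descending from a node form a *cell* $Q$, whose *prototype* $y_Q$ is that node. The cells of level $\nu$ partition $\mathcal X$, and each lies within $2^{\nu+1}$ of its prototype. There are fewer than $2n$ distinct cells.

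## 3. Our Approach

We first extract two inequalities from swap-optimality (Sec. 3.1), and then give a procedure that enforces them (Sec. 3.2). From now on, $\eta_j$ denotes the mean of $q_j$.

### 3.1. Stable clusterings

Let $h$ be the binary entropy, in nats. The gain from handing cluster $j$'s share of a cell to the cell's prototype is

$$\Gamma_j(Q)=\max\Big\{0,\ \sum_{x\in Q}q_j(x)\big[D(x,\eta_j)-D(x,y_Q)\big]-\tau h(q_j(Q))\Big\}.$$

**Lemma 1.** *Let $i\ne i'$. Merging cluster $i$ into cluster $i'$ raises the free energy by at most $\kappa\pi_i\|\eta_i-\eta_{i'}\|^2$. For any cell $Q$, merging and also opening a center at $y_Q$ gives a clustering of free energy at most*

$$F(Z,\eta)+\kappa\pi_i\|\eta_i-\eta_{i'}\|^2-\sum_{j\ne i}\pi_j\Gamma_j(Q).$$

*Proof.* Let $J=\{j\ne i:\Gamma_j(Q)>0\}$, and let $U$ indicate the event $\{Z\in J,\ X\in Q\}$. Define $Z'$ to be the new label if $U=1$, to be $i'$ if $Z=i$, and to be $Z$ otherwise. As $Z'$ is a function of $(Z,U)$,

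$$I(X;Z')\le I(X;Z)+H(U|Z)=I(X;Z)+\sum_{j\in J}\pi_jh(q_j(Q)).$$

By (F3) and (1), the distortion of cluster $i$ rises by $\pi_iD(\eta_i,\eta_{i'})\le\kappa\pi_i\|\eta_i-\eta_{i'}\|^2$. That of $j\in J$ falls by $\pi_j$ times the sum appearing in $\Gamma_j(Q)$. Adding these changes proves the second claim. Taking $J=\emptyset$ proves the first. ∎

**Lemma 2.** *Let $\tau>0$, and let $Z$ be drawn from the posterior of a mixture with centers $\xi$. Then*

$$\tau\,\mathrm{KL}(q_i\|q_j)\le2\kappa\|\xi_i-\xi_j\|\,\|\eta_i-\eta_j\|.$$

*Proof.* The normalizer of the posterior cancels in $q_i/q_j$, so $\tau\log(q_i(x)/q_j(x))$ equals $\langle\nabla\psi(\xi_i)-\nabla\psi(\xi_j),x\rangle$ plus a constant. Hence

$$\tau\,\mathrm{KL}(q_i\|q_j)+\tau\,\mathrm{KL}(q_j\|q_i)=\langle\nabla\psi(\xi_i)-\nabla\psi(\xi_j),\ \eta_i-\eta_j\rangle .$$

The claim follows because $\nabla\psi$ is $2\kappa$-Lipschitz. ∎

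We call a clustering **stable** if, for all $i\ne i'$ and all cells $Q$,

$$\tau\,\mathrm{KL}(q_i\|q_{i'})\le6\kappa\|\eta_i-\eta_{i'}\|^2, \tag{S1}$$

$$\sum_{j\ne i}\pi_j\Gamma_j(Q)\le2\kappa\pi_i\|\eta_i-\eta_{i'}\|^2. \tag{S2}$$

Condition (S1) is omitted when $\tau=0$.

*The posterior clustering of a swap-optimal fixed point is stable.* Lemma 2 with $\xi=\eta$ gives (S1). If (S2) failed, Lemma 1 together with (F1) and (F2) would give a swap of smaller loss.

### 3.2. Understory: enforcing stability

Start from a mixture $G_0$ with $m$ components and $L(G_0)>0$. Fix $\varepsilon\in(0,1]$ and set $\delta=\varepsilon L(G_0)/(\kappa m)$. A round receives a mixture with centers $\xi$ and proceeds as follows.

1. Compute the posterior clustering, with its weights $\pi$ and means $\eta$. If $\sum_j\pi_j\|\eta_j-\xi_j\|^2>\delta$, end the round.
2. If $\pi_i\|\eta_i-\eta_{i'}\|^2\le\delta$ for some $i\ne i'$, merge $i$ into $i'$ and end the round.
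3. If (S2) fails for some $i,i',Q$, apply the swap of Lemma 1 and end the round.
4. Stop and output $(\pi,\eta)$.

The weights and centers of the current clustering are passed to the next round.

## 4. Theoretical Analysis

Fix a stable clustering, and let $\mathcal C$ be its set of centers. Put

$$\Lambda=K(128\sqrt\kappa)^s,\qquad \ell=1+\log\Lambda\ge5,\qquad r_0=\sqrt{8\tau\ell}.$$

The length $r_0$ is the noise scale. We bound the tails of crowded clusters, count the centers above and below this scale, and then analyze the procedure.

**Shells** The first lemma says that crowded clusters have Gaussian tails on average. The error term is shared among all of them and does not grow with their number.

**Lemma 3.** *Let $A$ be a nonempty set of labels whose centers lie in a ball of radius $R$. Suppose each has the center of some other label within distance $4r$. Obtain $A'$ from $A$ by removing a label of least weight. Then for every $\rho>0$ with $\rho\ge r_0$,*

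$$\sum_{j\in A'}q_j\{x:\rho\le\|x-\eta_j\|\le3\rho\}\ \le\ |A'|\,e^{-5\rho^2/r_0^2}+128\kappa\Lambda\frac{r^2}{\rho^2}\Big(1+\frac R{4\rho}\Big)^s. \tag{4}$$

*When $\tau=0$, the exponential is read as zero.*

*Proof.* Choose the level $\nu$ of $\mathbb T_D$ for which $u=2^{\nu+1}$ lies in $\big(\rho/(16\sqrt\kappa),\,\rho/(8\sqrt\kappa)\big]$. Its prototypes are more than $\rho/(32\sqrt\kappa)$ apart.

Call a cell of this level *active for $j$* if it meets the shell around $\eta_j$ in (4). Its prototype is then within $4\rho$ of $\eta_j$. By (3), at most $\Lambda$ cells are active for a given $j$, and at most $\Lambda(1+R/(4\rho))^s$ are active for some $j\in A'$.

Let $Q$ be active for $j$. Every $x\in Q$ has $\|x-\eta_j\|\ge\rho-2u\ge3\rho/4$, so by (1),

$$D(x,\eta_j)-D(x,y_Q)\ge\tfrac9{16}\rho^2-\kappa u^2\ge\tfrac12\rho^2 .$$

Write $b=q_j(Q)$ and $b_0=e^{1-\rho^2/(4\tau)}$, with $b_0=0$ if $\tau=0$. If $b>b_0$, then $\tau h(b)\le\tau b\log(e/b)\le b\rho^2/4$, and so $\Gamma_j(Q)\ge b\rho^2/4$. Since $\Gamma_j(Q)\ge0$, in all cases

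$$\Gamma_j(Q)\ge\tfrac14\rho^2\,(q_j(Q)-b_0). \tag{5}$$

Now apply (S2) to the removed label $i$ and a neighbor $i'$ within $4r$. Since $\pi_j\ge\pi_i$ on $A'$, every cell satisfies $\sum_{j\in A'}\Gamma_j(Q)\le32\kappa r^2$.

Summing (5) over all active pairs $(j,Q)$ gives (4), with $\Lambda b_0$ in place of the exponential. Finally, for $\tau>0$ we have $\Lambda b_0=e^{\ell-2\ell\rho^2/r_0^2}\le e^{-5\rho^2/r_0^2}$. ∎

**Coarse scales** Fix a ball of radius $R$, and let $P(r)$ be the largest size of an $r$-separated subset of $\mathcal C$ inside it. Let $r>0$ satisfy $4r_0\le r\le2R$. Take a subset of size $P(r)$, choose one label per center, and divide it into three groups.

- *Centers within $r/4$ of $\mathcal X$.* Their nearest data points are $r/2$-separated and lie in a ball of radius $R+r/4$. By (3), there are at most $K(3R/r)^s$ of them.
- *Remaining centers with no other label's center within $4r$.* There are at most $P(4r)$ of them.
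- *The rest.* Their labels form a set $A$ to which Lemma 3 applies, if it is nonempty.

For $j\in A$, the shells with $\rho=3^kr/4$, $k\ge0$, cover all of $\mathcal X$. These radii satisfy $\rho\ge3^kr_0$ and $1+R/(4\rho)\le3R/r$. Moreover, $\sum_ke^{-5\cdot9^k}<0.01$ and $\sum_k(r/\rho)^2=18$. Summing (4) over $k$ yields

$$|A'|\le0.01\,|A'|+2304\,\kappa\Lambda(3R/r)^s .$$

The three groups together give $P(r)\le P(4r)+2400\,\kappa\Lambda(3R/r)^s$. We have $P(r)\le1$ for $r>2R$, and $\sum_k4^{-ks}\le4/3$. Unrolling the recursion therefore gives

$$P(r)\le4000\,\kappa\Lambda\,(3R/r)^s. \tag{6}$$

**Fine scales** Now let $0<r<4r_0$, so that $\tau>0$. Let $A$ be a set of labels with $r$-separated centers in a ball $B(o,2r)$. We claim that

$$\log|A|=O(\kappa\ell). \tag{7}$$

Put $M=|A|-1$. We may assume $M\ge4000\,\kappa\Lambda2^s$, since otherwise (7) already holds. Any two of the centers are within $4r$, so Lemma 3 applies with $R=2r$. Let $\bar q$ be the unweighted average of the $q_j$ over $j\in A'$.

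*Step 1: splitting the tails.* For $k\ge0$, define

$$T_k=\{x:\ 32\cdot2^kr_0<\|x-o\|\le64\cdot2^kr_0\}.$$

Every center in question is within $8r_0$ of $o$, so $T_k$ lies in its shell with $\rho=24\cdot2^kr_0$. Dividing (4) by $M$ and using $R\le4\rho$ gives

$$\bar q(T_k)\le\alpha_k+\beta_k,\qquad \alpha_k=e^{-2880\cdot4^k},\qquad \beta_k=\frac{r^2}{18000\cdot4^kr_0^2}.$$

The $\beta_k$ do not bound the second moment, because $\sum_k4^k\beta_k$ diverges. The annuli where they dominate, however, barely affect the means. Let $W$ be the union of those $T_k$ with $\beta_k>\alpha_k$. Then

$$\mathbb E_{\bar q}\big[\|X-o\|\mathbf 1_W\big]\le\sum_k2\beta_k\cdot64\cdot2^kr_0=\frac{256\,r^2}{18000\,r_0}\le\frac r{16},$$

$$\mathbb E_{\bar q}\big[\|X-o\|^2\mathbf 1_{W^c}\big]\le1024\,r_0^2+\sum_k2\alpha_k\cdot4096\cdot4^kr_0^2\le1025\,r_0^2 .$$

By Markov's inequality, there is a set $A''\subseteq A'$ of at least $M/2$ labels satisfying both

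$$\mathbb E_{q_j}\big[\|X-o\|\mathbf 1_W\big]\le r/4\qquad\text{and}\qquad\mathbb E_{q_j}\big[\|X-o\|^2\mathbf 1_{W^c}\big]\le V:=4100\,r_0^2 .$$

Put $v(x)=(x-o)\mathbf 1_{W^c}(x)$, a function that does not depend on the label. For $j\in A''$, the vector $\mathbb E_{q_j}v$ is within $r/4$ of $\eta_j-o$. These vectors are therefore $r/2$-separated.

*Step 2: identifying a cluster from samples.* Draw $J$ uniformly from $A''$, and then draw $t=\lceil32V/r^2\rceil$ independent samples from $q_J$. Note that $t\le33V/r^2$.

By Chebyshev's inequality, the sample average of $v$ is at distance less than $r/4$ from $\mathbb E_{q_J}v$ with probability at least $1-16V/(tr^2)\ge1/2$. On that event it determines $J$. Fano's inequality (Cover & Thomas, 2006) gives

$$\tfrac12\log|A''|\le\log2+I(J;\text{samples}).$$

For any fixed $j_0\in A''$, the mutual information is at most $t\max_{j\in A''}\mathrm{KL}(q_j\|q_{j_0})$. By (S1), this is at most

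$$\frac{33V}{r^2}\cdot\frac{6\kappa(4r)^2}{\tau}=O\Big(\frac{\kappa r_0^2}{\tau}\Big)=O(\kappa\ell).$$

The radius $r$ has cancelled: closer centers need more samples to tell apart, but each sample carries proportionally less information. This proves (7).

**Termination** We return to the procedure of Sec. 3.2. The number of components never increases. By (F1)–(F3) and Lemma 1:

- A round ending in step 1 lowers the loss by more than $\delta$.
- A round ending in step 2 raises it by at most $\kappa\delta$ and removes a component.
- A round ending in step 3 lowers it by more than $\kappa\pi_i\|\eta_i-\eta_{i'}\|^2$. This exceeds $\delta$, because step 2 did not apply.

The last round does not raise the loss. There are fewer than $m$ merge rounds, so the total increase is at most $\varepsilon L(G_0)$. As $L\ge0$, the number of rounds is at most $m+(1+\varepsilon)L(G_0)/\delta\le3\kappa m/\varepsilon$.

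At the stop, (S2) holds. For $i\ne j$ we also have

$$\pi_j\|\eta_j-\xi_j\|^2\le\delta<\pi_j\|\eta_j-\eta_i\|^2 ,$$

and likewise with $i$ and $j$ exchanged. Thus $\|\xi_i-\xi_j\|\le3\|\eta_i-\eta_j\|$, and Lemma 2 gives (S1). The output is stable.

The difference $D(x,\eta_j)-D(x,y_Q)$ is affine in $x$. All gains can therefore be computed from the sums $q_j(Q)$ and $\sum_{x\in Q}q_j(x)x$, accumulated in one upward pass over $\mathbb T_D$. In (S2), only the nearest $i'$ need be checked. If $\psi$ and $\nabla\psi$ take $O(d)$ operations to evaluate, a round takes $O((n+m)md)$ operations. For $m\le n$, this is the cost of an exact EM step.

Combining (2), (6) and (7) with this analysis gives our main result.

**Theorem 1.** *Let the data satisfy (3) and the family be $\kappa$-conditioned, with $\tau\ge0$. Let $\mathcal C$ be the set of centers of any swap-optimal EM fixed point, in particular of any maximum likelihood mixture with at most $m$ components. Then, with absolute implied constants,*

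$$\dim\mathcal C=O(\kappa\ell)=O\big(\kappa\log(2\kappa)\,(1+\dim\mathcal X)\big),$$

*where the second form uses $s=\max(1,\dim\mathcal X)$ and $K=8^s$. Moreover, for all $R\ge r>0$ with $r\ge4r_0$,*

$$N(\mathcal C;R,r)\le4000\,\kappa K(384\sqrt\kappa)^s\,(R/r)^s .$$

*Both bounds hold for the output of Understory. It stops within $3\kappa m/\varepsilon$ rounds, with at most $m$ components and loss at most $(1+\varepsilon)L(G_0)$.*

The dimension bound involves none of $n$, $m$, $d$, $\sigma$ or the mixing weights. Since $m$ is arbitrary, it covers every finitely supported nonparametric maximum likelihood estimate. For $k$-means, $r_0=0$, so the exponent $s$ is inherited at every scale.

The theorem transfers to the vectors $\tilde\theta_j=(\theta_j,g(\theta_j))$ on which Canopy builds $\mathbb T_C$. Take an $r$-separated set of them in a ball of radius $2r$, and cut the range of the last coordinate into eight intervals of length $r/2$. Within each interval, the $\theta_j$ are $r/2$-separated. The map $\eta\mapsto\theta=\nabla\psi(\eta)/\tau$ has distortion at most $\kappa$, so by (2) the set has at most $8(64\kappa)^{\dim\mathcal C}$ points. The children of any node of $\mathbb T_C$ form such a set.

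**Corollary 1.** *Fix $\kappa$ and let $\tau>0$. If the data have expansion constant $c\ge2$, then for the fits in Theorem 1 the vectors $\tilde\theta_j$ have doubling dimension $O(\log c)$. Every node of $\mathbb T_C$ has $c^{O(1)}$ children.*

## 5. Examples

Three constructions mark the limits of Theorem 1. They concern swaps (Sec. 5.1), the notion of dimension (Sec. 5.2) and conditioning (Sec. 5.3). In each, $\mu$ is uniform. We use the fact that a finite arithmetic progression has expansion constant at most 3.

### 5.1. EM alone

**Proposition 1.** *For every $m\ge2$ there are data with $c\le9$ such that, for all small $\sigma$, the likelihood of $m$-component Gaussian mixtures with covariance $\sigma^2I$ has a strict local maximum with $\dim\mathcal C\ge\log_2m$. This maximum is an attracting fixed point of EM, and its tree $\mathbb T_C$ has a node with at least $\sqrt m$ children.*

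*Proof.* Take orthonormal $e_0,\dots,e_m$ and the $2m$ points $e_j\pm(j-\frac12)e_0$, for $1\le j\le m$. Their $e_0$-coordinates form a progression of step 1. Each distance is between 1 and $\sqrt3$ times the difference of these coordinates. Hence $c\le3^2$.

Let $G^*$ have centers $e_j$ and equal weights. Each $e_j$ is the midpoint of its pair. In squared distance, it is closer to both points of the pair than any other center by a margin of 2. Choose a small closed ball $\mathcal U$ of mixtures around $G^*$ on which the margin is at least 1 and the weights are at least $1/(2m)$.

As $\sigma\to0$, the posterior probabilities converge to the hard assignment in $C^1(\mathcal U)$, with error $O(\sigma^{-2}e^{-1/(2\sigma^2)})$. The EM map therefore converges in $C^1(\mathcal U)$ to the constant $G^*$. For small $\sigma$ it is a contraction of $\mathcal U$ into its interior, and its fixed point $G_\sigma$ tends to $G^*$. EM strictly increases the likelihood away from fixed points and carries all of $\mathcal U$ to $G_\sigma$. Thus $G_\sigma$ is a strict local maximum.

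For small $\sigma$, the pairwise distances between centers differ by a factor less than 2, which gives $\dim\mathcal C\ge\log_2m$. The same is true of the lifted vectors, since $\sigma^2\tilde\theta_j\to(e_j,\frac12)$. A cover tree on them passes from one node to $m$ nodes within two levels, so some node has at least $\sqrt m$ children. ∎

### 5.2. The expansion constant

Read literally, with each center counted once, Canopy's assumption fails even at the global optimum.

**Proposition 2.** *For every $m\ge3$ there are data on the line with $c\le4$ whose $m$ optimal centers have expansion constant $m$ under counting measure. This holds for $k$-means and for Gaussian mixtures with small $\sigma$.*

*Proof.* Take $\{1,\dots,m-1\}\cup\{-m+k\zeta:1\le k\le m-1\}$ with $\zeta>0$ small. A ball $B(x,2r)$ meets the other progression only if $r>m/2$. In that case $B(x,r)$ contains half of its own progression. So $c\le4$.

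The $k$-means optimum places one center near $-m$ and one at each of $1,\dots,m-1$. Around the leftmost center, the ball of radius $m$ contains one center and the ball of radius $2m$ contains all of them. With optimal weights, the Gaussian loss is within $\tau\log m$ of the $k$-means loss. The optimal Gaussian centers therefore converge to these as $\sigma\to0$. ∎

For $k$-means, weighting the centers by their mixing proportions repairs the assumption.

**Proposition 3.** *If the data have expansion constant $c$, then at every swap-optimal fixed point of $k$-means the measure $\sum_j\pi_j\delta_{\eta_j}$ has expansion constant at most $129c^7$.*

*Proof.* Let $w_1$ and $w_2$ be the total weights of the centers in $B(\eta_i,r)$ and $B(\eta_i,2r)$. We may assume that another center $\eta_{i'}$ lies in the larger ball. Let $E$ be the set of data assigned to centers in that ball, so that $\mu(E)=w_2$. Let $x\in E$ maximize the distance $\rho$ to its own center.

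Suppose $\rho\ge r/4$. Replace $\eta_i$ by $x$. Sending cluster $i$ to $\eta_{i'}$ costs at most $4\pi_ir^2$. Every other point of $B(x,\rho/4)$ gains at least $\rho^2/2$ by moving to $x$. Swap-optimality gives

$$\mu(B(x,\rho/4))\le\pi_i(1+8r^2/\rho^2)\le129\,w_1 .$$

As $E\subseteq B(x,4r+2\rho)\subseteq B(x,2^7\rho/4)$, we get $w_2\le129c^7w_1$.

Suppose $\rho<r/4$, and take any $x'$ in cluster $i$. Points of $B(x',r/4)$ lie within $r/2$ of $\eta_i$, so their centers lie within $r$ of $\eta_i$. Thus $\mu(B(x',r/4))\le w_1$. As $E\subseteq B(x',4r)$, we get $w_2\le c^4w_1$. ∎

### 5.3. Conditioning

**Proposition 4.** *For arbitrarily large $\kappa$, some $\kappa$-conditioned family has a maximum likelihood mixture with $\dim\mathcal C\ge\kappa/24$, on data with $\ell=O(\log\kappa)$.*

*Proof.* Put $\lambda=1/(d\cosh1)$. Let coordinate $k$ be the difference of two Poisson variables with means $\lambda e^{\pm\theta_k}/2$, all independent. Relative to the law at $\theta=0$, we have $g(\theta)=\lambda\sum_k(\cosh\theta_k-1)$.

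Take $\mathcal X=\{\pm e_1,\dots,\pm e_d\}$, with $K=2d$ and $s=1$. The covariance at mean $\eta$ is diagonal, with entries $\sqrt{\lambda^2+\eta_k^2}\in[\lambda,1+\lambda]$ on $\operatorname{conv}\mathcal X$. So we may take $\kappa=1+d\cosh1\le3d$.

For any mixture density $f$, Jensen's inequality gives

$$\mathbb E_\mu\log f\le\log\sum_j\pi_j\,a_j\,e^{(1-a_j)/\cosh1},\qquad a_j=\frac1d\sum_k\cosh\theta_{jk}.$$

The right side is largest when every $a_j=\cosh1$. The uniform mixture over $\theta\in\{\pm1\}^d$ has this property. It is also constant on $\mathcal X$, so Jensen's inequality is tight and the mixture is a maximizer.

Its centers are the vertices of a cube. By Hoeffding's inequality, a ball around a vertex with radius half the diameter contains at most a fraction $e^{-d/8}$ of them. Hence $\dim\mathcal C\ge d/8\ge\kappa/24$. ∎

Theorem 1 gives $O(\kappa\log\kappa)$ here. The maximizer in this example is not unique, so the lower bound concerns guarantees that, like ours, apply to every maximizer.

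## 6. Discussion

For well-conditioned mixtures, low doubling dimension of the components follows from low doubling dimension of the data and a local optimality condition. The inequalities that the proof needs can be checked at the cost of one EM step. This justifies the polynomial bound on the branching of Canopy's cluster tree at such fits, while Proposition 1 shows that convergence of EM does not.

**Related works** The closest technique comes from quantization theory. The micro-macro inequalities of Graf et al. (2012) compare the cost of deleting a center with the gain from inserting one, and use this to describe optimal quantizers locally in a fixed ambient dimension. Lemma 3 and Proposition 3 rest on the same comparison. Our additions are bounds free of the ambient dimension, soft assignments, and the argument below the noise scale, which has no counterpart in hard clustering. Swaps are the standard move of local search (Kanungo et al., 2004), and split-and-merge EM is due to Ueda et al. (2000).

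Work on doubling inputs has mainly concerned the clustering cost and its approximation (Friggstad et al., 2016; Bhattacharya et al., 2017). For facility location, Huang et al. (2024) identify as a central difficulty that centers lie in an ambient space which is not doubling, and they overcome it by decomposing the instance. Theorem 1 instead constrains the optimal centers themselves.

For mixtures, Lindsay (1983) bounds the number of atoms of the nonparametric estimate by the number of distinct observations. Polyanskiy & Wu (2020) and Han et al. (2026) study this number for random samples, on the line and in higher ambient dimensions respectively. Our bound concerns the arrangement of the atoms and holds for every data set. Jin et al. (2016) construct local maxima of poor likelihood, whereas Proposition 1 concerns their dimension.

**Limitations** Our absolute constants are large, so the theorem describes scaling and gives no useful numerical estimate. It does not cover Gaussian components with separately fitted covariances. It bounds the branching of $\mathbb T_C$, but not its depth or the rejection rate of the sampler.

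**Open questions** We do not know whether the exact exponent $s$ persists below the noise scale, with a prefactor depending only on $K$, $s$ and $\kappa$. Nor do we know whether stability can be enforced in $\tilde O(m+n)$ time per round, to match the sampler it is meant to serve.
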